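# A Short Proof of the Low-Dimensional Convergence Properties of the Nelder-Mead Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Lagarias, Reeds, Wright and Wright studied the Nelder-Mead algorithm on strictly convex functions with bounded level sets, started from a nondegenerate simplex. In dimension 2, with the standard coefficients, they proved that the simplex diameters tend to zero and that the three vertex values have a common limit. We prove both statements in about a page, for reflection coefficient $\rho=1$, any expansion coefficient $\chi>1$, and any contraction coefficient $0<\gamma<1$. The proof combines a qualitative form of a descent property of Gao and Han with the fact that reflections move a triangle rigidly on a lattice. We also give short proofs, for the same class of functions, of the two theorems in dimension 1: convergence to the minimizer when $\rho\chi\ge1$, and eventual $M$-step linear convergence when $\rho=1$.

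## 1. Introduction

The Nelder-Mead algorithm [7] seeks a minimizer of a function of $n$ variables by repeatedly modifying a simplex, guided only by comparisons of function values. It has been in wide use since 1965, yet its basic convergence theory dates from the much later paper of Lagarias, Reeds, Wright and Wright [5], which treats strictly convex functions with bounded level sets. The central result of that paper is that, in two dimensions, the triangles of the standard algorithm have diameters tending to zero. McKinnon's examples [6] show that they need not approach the minimizer.

The proof in [5] has three stages. The first shows that the vertex values have a common limit, using a matrix recursion, a singular value computation, and an enumeration of move patterns of length up to seven. The second studies a family of limiting triangles to show that the areas tend to zero. The third examines limiting line segments to pass from areas to diameters.

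Lagarias, Poonen and Wright [4] rely on that proof in their analysis of the algorithm without expansions. Galántai has studied the algorithm through infinite matrix products [1] and has generalized the result on vertex values [2]. The work closest to ours is that of Gao and Han [3]. They showed that, for a *uniformly* convex function, an expansion or contraction lowers the sum of the vertex values by an amount bounded below in terms of the diameter.

We obtain all the main theorems of [5]. For a strictly convex function with bounded level sets, a nondegenerate initial simplex, and coefficients $\rho>0$, $\chi>1$, $0<\gamma<1$, the results are:

1. In dimension 1, if $\rho\chi\ge1$, both vertices converge to the minimizer (Theorem 4.1). If $\rho=1$, then from an explicit iteration onward the diameter is at least halved every $M$ steps, where $M$ depends only on $\chi$ and $\gamma$ (Theorem 4.2).
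2. In dimension 2, if $\rho=1$, the diameters tend to zero and the vertex values have a common limit (Theorem 5.1).

Result 2 contains Theorems 5.1 and 5.2 of [5]. The first of these assumes $\gamma=\frac12$, and the second also assumes $\chi=2$.

The argument for Result 2 is brief. The sum of the vertex values converges, so late iterations lower it very little. An expansion or contraction that lowers it very little must produce a small triangle. A reflection leaves the diameter unchanged, and reflections cannot continue forever because they keep the vertices on a lattice. Convergence of the vertex values, the longest stage in [5], then follows by continuity.

Several ingredients are borrowed. The descent principle is that of Gao and Han, and the passage from uniform to strict convexity is only a matter of compactness. Finiteness of a bounded part of a lattice is the standard device in Torczon's analysis of pattern search [8]. The absence of shrinks, the congruence of reflected triangles, and the position of the reflection point inside an expanded triangle are all used in [5]. Our contribution is to derive the descent property for all three non-reflection moves from one configuration, with no quantitative estimate, and to show that it replaces all three stages of the original proof.

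Section 2 recalls the algorithm, and Section 3 proves two lemmas valid in every dimension. Sections 4 and 5 treat dimensions 1 and 2 and are independent of each other. In particular, **Sections 3 and 5 are the entire proof of Result 2.** Section 6 discusses the limits of the argument. No result from the papers cited above is used in our proofs.

## 2. The Algorithm

We use the version of the algorithm specified in [5]. Its coefficients of reflection, expansion and contraction satisfy

$$\rho>0,\qquad \chi>1,\qquad 0<\gamma<1. \tag{2.1}$$

The standard values are $\rho=1$, $\chi=2$, $\gamma=\frac12$. The further condition $\chi>\rho$ imposed in [5] will not be needed.

Iteration $k\ge0$ starts from a simplex $\Delta_k\subset\mathbb R^n$ with vertices $\mathbf x_1,\dots,\mathbf x_{n+1}$, labeled so that the values $f_i=f(\mathbf x_i)$ satisfy $f_1\le\dots\le f_{n+1}$. We add a superscript $(k)$ when necessary. Put $\bar{\mathbf x}=(\mathbf x_1+\dots+\mathbf x_n)/n$ and

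$$
\begin{aligned}
\mathbf x_r&=\bar{\mathbf x}+\rho(\bar{\mathbf x}-\mathbf x_{n+1}), &\qquad \mathbf x_e&=\bar{\mathbf x}+\chi(\mathbf x_r-\bar{\mathbf x}),\\
\mathbf x_c&=\bar{\mathbf x}+\gamma(\mathbf x_r-\bar{\mathbf x}), & \mathbf x_{cc}&=\bar{\mathbf x}+\gamma(\mathbf x_{n+1}-\bar{\mathbf x}).
\end{aligned}
\tag{2.2}
$$

Write $f_r,f_e,f_c,f_{cc}$ for the values of $f$ at these points.

**One iteration.**

1. If $f_1\le f_r<f_n$, accept $\mathbf x_r$.
2. If $f_r<f_1$, accept $\mathbf x_e$ when $f_e<f_r$, and accept $\mathbf x_r$ otherwise.
3. If $f_n\le f_r<f_{n+1}$, try an *outside contraction*: accept $\mathbf x_c$ when $f_c\le f_r$.
4. If $f_r\ge f_{n+1}$, try an *inside contraction*: accept $\mathbf x_{cc}$ when $f_{cc}<f_{n+1}$.
5. If no point has been accepted, *shrink* the simplex toward $\mathbf x_1$.

The accepted point $\mathbf v$ replaces $\mathbf x_{n+1}$. The iteration is a *reflection* if $\mathbf x_r$ is accepted, in Step 1 or Step 2, and an *expansion* if $\mathbf x_e$ is accepted. In the new ordering, $\mathbf v$ comes after any retained vertex with the same value. This tie-breaking rule is used only in Section 4.2.

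**Standing assumptions.** Throughout the paper, $f:\mathbb R^n\to\mathbb R$ is strictly convex with bounded level sets, $\Delta_0$ is nondegenerate, and (2.1) holds.

Thus $f$ is continuous and has a unique minimizer, and the set

$$\mathcal L=\{\mathbf x: f(\mathbf x)\le f_{n+1}^{(0)}\}$$

is compact and convex. We write $d_k=\operatorname{diam}(\Delta_k)$.

## 3. Properties in Any Dimension

Fix positive weights $\lambda_1,\dots,\lambda_{n+1}$ with sum 1. The *gap* of a tuple $T=(\mathbf y_1,\dots,\mathbf y_{n+1})$ of points is

$$g(T)=\max_i f(\mathbf y_i)-f\Big(\sum_i\lambda_i\mathbf y_i\Big).$$

By strict convexity, $g(T)>0$ unless all the points coincide.

**Lemma 3.1. (A small gap forces a small diameter.)** *For each $\epsilon>0$ there is $\eta>0$ such that every $T\in\mathcal L^{n+1}$ with $g(T)<\eta$ has $\operatorname{diam}(T)<\epsilon$.*

*Proof.* The tuples in $\mathcal L^{n+1}$ of diameter at least $\epsilon$ form a compact set on which $g$ is continuous and positive. Take $\eta$ to be a positive lower bound for $g$ on this set. ∎

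The next lemma compares the gap with the decrease $\delta_k=f_{n+1}^{(k)}-f(\mathbf v^{(k)})$ achieved at iteration $k$.

**Lemma 3.2. (Descent.)** *Under the standing assumptions:*

*(1) No shrink occurs, and every $\Delta_k$ is nondegenerate and contained in $\mathcal L$. The decreases $\delta_k$ are positive and tend to zero.*

*(2) For each $\epsilon>0$, every sufficiently late iteration $k$ that is not a reflection gives $d_{k+1}<\epsilon$.*

*Proof.* Suppose inductively that $\Delta_k$ is nondegenerate and contained in $\mathcal L$. If iteration $k$ is a reflection, then $f_r<f_n$, so $\delta_k>0$. Otherwise exactly one row of the following table applies, and it defines $\mathbf y$, $\mathbf w$ and $\theta$.

| Iteration | $\mathbf y$ | $\mathbf w$ | $\theta$ |
|---|---|---|---|
| inside contraction tried | $\mathbf x_{n+1}$ | $\mathbf x_{cc}$ | $\gamma$ |
| outside contraction tried | $\mathbf x_r$ | $\mathbf x_c$ | $\gamma$ |
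| expansion accepted | $\mathbf x_e$ | $\mathbf x_r$ | $1/\chi$ |

In each row $f(\mathbf y)\le f_{n+1}$, and (2.2) gives

$$\mathbf w=\frac{1-\theta}{n}(\mathbf x_1+\dots+\mathbf x_n)+\theta\,\mathbf y .$$

Let $T=(\mathbf x_1,\dots,\mathbf x_n,\mathbf y)$, and form its gap with these weights. Since $\mathbf y\ne\bar{\mathbf x}$, the gap is positive.

In the first two rows $f(\mathbf y)\ge f_n$, so $g(T)>0$ says that $f(\mathbf w)<f(\mathbf y)$. The contraction is therefore accepted, and $\mathbf v=\mathbf w$. In the third row $\mathbf v=\mathbf y$ and $f(\mathbf v)<f(\mathbf w)$. Hence in every row $\mathbf v\in\operatorname{conv}T$ and $f(\mathbf v)\le f(\mathbf w)$, which gives

$$\Delta_{k+1}\subseteq\operatorname{conv}T\subseteq\mathcal L,\qquad \delta_k\ge g(T)>0. \tag{3.1}$$

Whatever the move, $\mathbf v$ lies in $\mathcal L$ and, by (2.2), off the hyperplane through $\mathbf x_1,\dots,\mathbf x_n$. This completes the induction.

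The sum of the vertex values is bounded below and drops by $\delta_k$ at iteration $k$. Hence $\delta_k\to0$, proving (1). Only two sets of weights occur in the table, so (2) follows from (3.1) and Lemma 3.1. ∎

## 4. Dimension 1 for Strictly Convex Functions

Here $\bar x=x_1$, and the points $x_2,x_1,x_r,x_e$ lie in that order along the line. Step 1 cannot apply, so an iteration is a contraction exactly when $f_r\ge f_1$. We denote the minimizer by $x_{\min}$.

### 4.1. Reaching the minimizer

**Theorem 4.1. (Convergence for $n=1$.)** *Let $f$ be strictly convex on $\mathbb R$ with bounded level sets, and let $\Delta_0$ be nondegenerate. If (2.1) holds and $\rho\chi\ge1$, then both endpoints of $\Delta_k$ converge to $x_{\min}$.*

We first extend Lemma 3.2(2) to reflections.

**Lemma 4.1.** *If $n=1$, then $d_k\to0$.*

*Proof.* At a reflection $f_r<f_1$ and $x_1=(\rho x_2+x_r)/(1+\rho)$. With these weights, the pair $T=(x_2,x_r)$ has gap $f_2-f_1<\delta_k$, and $\Delta_{k+1}\subseteq\operatorname{conv}T\subseteq\mathcal L$. Lemma 3.1 now shows that the conclusion of Lemma 3.2(2) holds for reflections too. ∎

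*Proof of Theorem 4.1.* The values $f_1^{(k)}$ are nonincreasing. Suppose that their limit exceeds $f(x_{\min})$. Then $x_1^{(k)}$ stays a fixed positive distance from $x_{\min}$. By Lemma 4.1, for all large $k$ the points $x_2,x_1,x_r,x_e$ lie on one side of $x_{\min}$, where $f$ is strictly monotone. Since $f_2\ge f_1$, it follows that $f_2>f_1>f_r>f_e$. Every late iteration is thus an expansion, and $d_{k+1}=\rho\chi d_k\ge d_k>0$. This contradicts Lemma 4.1.

Therefore $f_1^{(k)}\to f(x_{\min})$. Compactness of $\mathcal L$ and uniqueness of the minimizer give $x_1^{(k)}\to x_{\min}$, and Lemma 4.1 gives $x_2^{(k)}\to x_{\min}$. ∎

### 4.2. The rate of convergence when $\rho=1$

Let $\rho=1$, and call a reflection or expansion an *advance*. An advance multiplies the diameter by $1$ or $\chi$, and a contraction multiplies it by $\gamma$.

If $f_e<f_1$, then $f_r<f_1$ by convexity, and the iteration is an advance. By Lemma 4.1 this cannot happen at every iteration. So there is a first index $K$ with $f_e^{(K)}\ge f_1^{(K)}$. This is the index that appears in Theorem 4.2 of [5].

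**Theorem 4.2. ($M$-step linear convergence for $n=1$.)** *Let $f$ be strictly convex on $\mathbb R$ with bounded level sets, and let $\Delta_0$ be nondegenerate. If $\rho=1$, $\chi>1$ and $0<\gamma<1$, there is an integer $M$, depending only on $\chi$ and $\gamma$, such that $d_{k+M}\le\frac12d_k$ for all $k\ge K$.*

One inequality controls both the length of a run of advances and the growth of the diameter during it.

**Lemma 4.2. (Runs of advances.)** *Let $t\ge1$, and suppose that $z=x_1^{(k)}+t(x_1^{(k)}-x_2^{(k)})$ satisfies $f(z)\ge f_1^{(k)}$. If $\ell\ge k$ and iterations $\ell,\dots,\ell+m-1$ are advances, then*

$$d_{\ell+1}+\dots+d_{\ell+m}<t\,d_k .$$

*Proof.* By strict convexity, the set $J=\{x_1^{(k)}\}\cup\{x:f(x)<f_1^{(k)}\}$ is an interval, possibly a single point, with $x_1^{(k)}$ as an endpoint. It contains neither $x_2^{(k)}$ nor $z$, so any two of its points are less than $td_k$ apart. By the tie-breaking rule, $J$ contains every later best vertex. Consecutive advances move the best vertex in a single direction, each by the diameter of the interval it creates. The sum in question is therefore a distance between two points of $J$. ∎

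*Proof of Theorem 4.2.* Put

$$N=\lceil\max(\chi,1/\gamma)\rceil,\qquad \varphi=\max\{\gamma\chi^i: i=0,1,2,\dots,\ \gamma\chi^i<1\}<1 .$$

First apply Lemma 4.2 with $k=\ell=K$ and $t=\chi$. The diameters in this run have the form $\chi^id_K$ and sum to less than $\chi d_K$. Hence a contraction occurs at one of the iterations $K,\dots,K+N$, and the diameter stays equal to $d_K$ until the first such contraction.

Next let iteration $j$ be a contraction, so that $f_r^{(j)}\ge f_1^{(j)}$ and $d_{j+1}=\gamma d_j$. Apply the lemma with $k=j$, $\ell=j+1$ and $t=1$. The diameters in this run have the form $\gamma\chi^id_j$ and sum to less than $d_j$. The run thus has fewer than $1/\gamma$ steps, and the next contraction occurs at an iteration $j'$ with

$$j'-j\le N,\qquad \gamma d_j\le d_\ell\le\varphi d_j\quad\text{for } j<\ell\le j'. \tag{4.1}$$

Now let $k\ge K$, and let $j_0<j_1<\cdots$ be the contraction iterations from $k$ onward. The two preceding paragraphs give $j_0\le k+N$ and $d_{j_0}\le d_k/\gamma$. Choose $m$ with $\varphi^m\le\gamma/2$, and put $M=(m+1)N$. By (4.1), $j_m\le k+M$, and no diameter after iteration $j_m$ exceeds $d_{j_m}$. Therefore

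$$d_{k+M}\le d_{j_m}\le\varphi^m d_k/\gamma\le\tfrac12d_k .\qquad ∎$$

## 5. Dimension 2 for Strictly Convex Functions

After Lemma 3.2, it remains only to account for reflections.

**Theorem 5.1. (Diameters and vertex values for $n=2$.)** *Let $f$ be strictly convex on $\mathbb R^2$ with bounded level sets. Apply the Nelder-Mead algorithm with $\rho=1$, $\chi>1$ and $0<\gamma<1$ to $f$, starting from a nondegenerate triangle. Then:*

*(1) $\operatorname{diam}(\Delta_k)\to0$;*

*(2) $f_1^{(k)}$, $f_2^{(k)}$ and $f_3^{(k)}$ converge to the same limit.*

*Proof.* A reflection replaces $\mathbf x_3$ by $\mathbf x_1+\mathbf x_2-\mathbf x_3$. It therefore rotates the triangle through $180^\circ$ about $\bar{\mathbf x}$ and preserves its diameter.

Suppose that every iteration from $k$ onward is a reflection. The lattice

$$\mathbf x_1^{(k)}+\mathbb Z\big(\mathbf x_2^{(k)}-\mathbf x_1^{(k)}\big)+\mathbb Z\big(\mathbf x_3^{(k)}-\mathbf x_1^{(k)}\big)$$

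is closed under $(\mathbf a,\mathbf b,\mathbf c)\mapsto\mathbf a+\mathbf b-\mathbf c$, so it contains all later vertices. Since $\Delta_k$ is nondegenerate, only finitely many points of this lattice lie in $\mathcal L$. Some triangle must then recur, which is impossible because the sum of the vertex values strictly decreases. Thus infinitely many iterations are not reflections.

Let $\epsilon>0$. By Lemma 3.2(2), every sufficiently late non-reflection produces a triangle of diameter less than $\epsilon$. Such an iteration does occur, and reflections preserve the diameter. Hence all triangles after it have diameter less than $\epsilon$, proving (1).

The sequence $f_1^{(k)}$ is nonincreasing and bounded below, so it converges. By (1) and the uniform continuity of $f$ on $\mathcal L$, we have $f_3^{(k)}-f_1^{(k)}\to0$. This proves (2). ∎

## 6. Conclusions and Remaining Questions

In the plane, the values of $\chi$ and $\gamma$ play no role in the collapse of the triangles. The condition $\rho=1$ is used twice: reflections preserve size, and they preserve a lattice.

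The first of these properties has a counterpart in every dimension. For any point $\mathbf z$,

$$\sum_{i=1}^n\|\mathbf z-\mathbf x_i\|^2=n\|\mathbf z-\bar{\mathbf x}\|^2+\sum_{i=1}^n\|\mathbf x_i-\bar{\mathbf x}\|^2 .$$

When $\rho=1$, the points $\mathbf x_r$ and $\mathbf x_{n+1}$ are equidistant from $\bar{\mathbf x}$. A reflection therefore preserves the sum of the squared edge lengths, a quantity used for $n=2$ in [5]. This sum lies between $d_k^2$ and $\binom{n+1}{2}d_k^2$. Lemma 3.2 then shows that, under the standing assumptions with $\rho=1$ and any $n$, either $d_k\to0$ or all but finitely many iterations are reflections. For $n\ge3$ the coefficient $2/n$ in the formula for $\mathbf x_r$ is not an integer, and the lattice argument does not exclude the second alternative.

Our proof also leaves untouched two questions raised in [5] about the standard algorithm in the plane: whether the triangles always converge to a single point, and whether they always converge to the minimizer of $x^2+y^2$.
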